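# Effective games in a rapidly-changing environment: a classification to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-player replicator dynamics of $n$ morphs, which includes Fisher's one-locus selection equation, is studied for bounded pay-offs that oscillate at a large frequency $\omega$, with a profile that may depend on $\omega$. For every $m\ge1$, the uniform limits of the dynamics on the time scale $\omega^m$ are shown to be exactly the replicator equations of zero-sum games with $2m+2$ players. The oscillating part of the pay-offs can always be taken symmetric, and the average part fixes only the invasion rates of monomorphic populations. If the oscillations may be large compared with the average, every smooth replicator dynamics with these invasion rates can be approximated at arbitrarily weak selection per cycle. Already for $m=1$, a three-allele polymorphism supported by heterozygote advantage can be destroyed, and the effective equation for four alleles can have a Lorenz attractor. Finally, let the selection per cycle be at most a small number $s$. The largest number of stable polymorphisms that have the period of the environment and relax within $\theta\ge s^{-C}$ cycles is then $[\ln\theta/\ln(1/s)]^{n-1}$, up to factors that depend only on $n$.

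## I. Introduction

Selection pressures rarely stay fixed. Seasons, tides and daily cycles favour different morphs at different times, and it is an old question how much of the diversity within populations they can explain [1–3].

An environment is rapidly-changing, or fine-grained, when one cycle alters the population only slightly. The classical rule for this case is to replace the selection coefficients by their time-averages [1]. Allahverdyan, Babajanyan and Hu [4], extending Ref. [5], showed that the rule is incomplete. At first order in the inverse frequency, oscillating two-player pay-offs produce three- and four-player interactions. These can create a polymorphism and lower the mean fitness, but they leave the stability of monomorphic states unchanged. Ref. [4] also argued that an existing polymorphism generically survives, and suggested that environments with several periods would give richer dynamics. Two questions underlie this work. What is the full range of dynamics that a fine-grained environment can produce? Which predictions of the averaged model can be trusted?

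Complicated dynamics has been found in particular models of cyclical multi-locus selection [6] and of seasonal competition [7]. For two morphs the model is an Abel equation, and general Abel equations can have any number of periodic solutions [8]. Constant two-player games can imitate arbitrary flows if auxiliary strategies are added [9]. In control theory, Lie brackets of replicator fields have been used to steer a population from one state to another [10]. It is also known that oscillating controls generate brackets [11], and that a dense Lie algebra allows arbitrary flows to be approximated [12,13]. These results do not say which interactions among a fixed set of morphs an environment generates, or how strong they are.

We answer both questions for the model of Ref. [4].

1. For bounded pay-offs of frequency $\omega$, with a profile that may depend on $\omega$, the limiting dynamics on the time scale $\omega^m$ are exactly the zero-sum games of $2m+2$ players. Smooth environments with a fixed Diophantine set of frequency ratios add nothing to this list (Theorem 1).
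2. If the amplitude of the oscillations is not restricted, the average pay-offs constrain only the rates at which rare morphs invade monomorphic populations (Corollaries 1 and 2).
3. For weak selection per cycle and long relaxation times, we find the largest number of stable periodic polymorphisms up to constant factors. This result is uniform in both parameters and involves no limit $\omega\to\infty$ (Theorem 2).

The averaging and commutator methods that we use are standard. The main new steps are an exact calculation of the brackets of two-player games up to any given length, and a construction of environments with estimates that are uniform in the number of players.

Section II fixes the notation and Section III proves the classification. Section IV describes what the time-average determines. Sections V and VI treat two morphs and three or more morphs. Section VII counts polymorphisms, using a lemma proved in the Appendix. Section VIII lists open problems.

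## II. Replicator dynamics and multi-player games

The frequencies $p=(p_1,\dots,p_n)$ of $n\ge2$ morphs lie in the simplex $\Delta$ with vertices $e_1,\dots,e_n$. We put $\mathbf 1=e_1+\dots+e_n$. A smooth fitness $f:\Delta\to\mathbb R^n$ defines the replicator field [14]
$$X_f(p)_i=p_i\,[f_i(p)-p\cdot f(p)].\tag{1}$$
Adding a scalar function times $\mathbf 1$ to $f$ does not change $X_f$. For a pay-off matrix $a$, we write $X_a$ for the field with $f=ap$. Our subject is the equation
$$\dot p=X_{a(t)}(p).\tag{2}$$
For symmetric $a$ this is Fisher's equation for $n$ alleles at one diploid locus.

The flow of a field $X$ is denoted by $e^{tX}$. For a vector or a pay-off matrix, $|\cdot|$ is the largest modulus of an entry. Derivatives carry the associated operator norm $\|\cdot\|$.

If $a(t)$ has period $t_0$, then $\bar a$ is its average and $P:p(0)\mapsto p(t_0)$ is its period map. The selection per cycle is measured by the *strength* $\int_0^{t_0}|a(t)|\,dt$. A *season* $B$ is a time interval on which $a(t)=\beta(t)B$, where $\beta\ge0$ is a smooth bump of integral one. It acts on $\Delta$ as $e^{X_B}$ and contributes $|B|$ to the strength.

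The *invasion rate* of morph $i$ at the vertex $e_j$ is
$$\Lambda_{ij}(X_f)=f_i(e_j)-f_j(e_j),\qquad \Lambda_{ij}(a):=\Lambda_{ij}(X_a)=a_{ij}-a_{jj}.\tag{3}$$
Every matrix $\Lambda$ with zero diagonal occurs, by taking $a=\Lambda$. It comes from a symmetric matrix if and only if
$$\Lambda_{ij}-\Lambda_{ji}=c_i-c_j\quad\text{for some }c\in\mathbb R^n,\tag{4}$$
in which case one can take $a_{ij}=\Lambda_{ij}+c_j$.

In the coordinates $y_i=\ln(p_i/p_n)$, the field (1) has components $f_i-f_n$. Hence the bracket $[X,Y]=DY\,X-DX\,Y$ is given by [10]
$$[X_f,X_g]=X_h,\qquad h=Dg\,X_f-Df\,X_g.\tag{5}$$
Since $h$ vanishes at the vertices, every bracket has $\Lambda=0$.

In a game of $k+1$ interchangeable players, the $f_i$ are arbitrary forms of degree $k$ [15]. On $\Delta$ these are the same as polynomials of degree at most $k$. The game is zero-sum when $p\cdot f=0$. Let $W_k$ be the space of replicator fields of *zero-sum games with $k+1$ players*, and let $W_k^0$ be its subspace with $\Lambda=0$.

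Equivalently, $W_k$ consists of the polynomial fields of degree at most $k+1$ on the plane $\sum_i p_i=1$ whose $i$th component is divisible by $p_i$ for each $i$. Thus $W_k$ contains all $k$-player games, zero-sum or not, and $[W_k,W_l]\subset W_{k+l}$.

The space $W_k$ is spanned by the fields
$$h\,\xi_{ij},\qquad \xi_{ij}(p)=p_ip_j(e_i-e_j),\qquad h\text{ a form of degree }k-1;\tag{6}$$
compare Ref. [16]. Indeed, write the components $p_if_i$ as forms of degree $k+1$. The vector multiplying a monomial has zero sum and is supported on the variables of that monomial. It is therefore a combination of the corresponding vectors $e_i-e_j$.

## III. Effective equations to all orders

### A. Brackets of two-player games

Let $\mathfrak g_r$ be the span of the brackets $[X_{a_r},[\dots,[X_{a_2},X_{a_1}]\dots]]$ with $r$ entries. Let $\mathfrak s_r$ be the same span with symmetric matrices only. The Jacobi identity gives $[\mathfrak g_r,\mathfrak g_l]\subset\mathfrak g_{r+l}$.

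**Lemma 1.** *For all $n\ge2$ and $r\ge2$,*
$$\mathfrak s_2+\dots+\mathfrak s_r=\mathfrak g_2+\dots+\mathfrak g_r=W^0_{2r-1}.\tag{7}$$

*Proof.* **Leading parts.** The part of degree $k+1$ of a field in $W_k$ is a homogeneous field on $H=\{\sum_i p_i=0\}$. It vanishes exactly when the field lies in $W_{k-1}$. Let $L_k$ be the space of these leading parts. It is spanned by the restrictions of the fields (6) to $H$.

Let $E(p)=p$ be the Euler field. On $H$ we have $\sum_i\xi_{ij}=p_jE$, so $L_k$ contains $gE$ for every form $g$ of degree $k$. For $Y\in L_k$ and a form $h$ of degree $l$, Euler's identity gives
$$[hE,Y]=k\,hY-(Dh\,Y)E,\qquad [hE,gE]=(k-l)\,ghE.\tag{8}$$

**The upper inclusion.** The field $X_a\in W_2$ has leading part $-(p\cdot ap)E$. By (8) with $k=l=2$, any two such parts commute. Hence $\mathfrak g_2\subset W_3^0$. Each further bracket raises the index by at most two, so $\mathfrak g_r\subset W^0_{2r-1}$. It remains to generate $W^0_{2r-1}$ from symmetric matrices.

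**The case $r=2$.** The symmetric matrix $u\mathbf 1^\top+\mathbf 1u^\top$ describes additive selection. Its field has the constant fitness $u$, lies in $W_1$, and has leading part $-(u\cdot p)E$. For $u=e_l$ this field is
$$\zeta_l(p)=p_l(e_l-p).$$
By (5), the bracket $[\zeta_l,X_B]$ has fitness $B\zeta_l$. Put $\sigma_{jk}=e_je_k^\top+e_ke_j^\top$. For distinct indices, direct calculation gives
$$p_jp_k\,e_j=-e_je_j^\top\zeta_k,\qquad p_jp_k\,e_i=\tfrac12\left(\sigma_{jk}\zeta_i-\sigma_{ik}\zeta_j-\sigma_{ij}\zeta_k\right).\tag{9}$$
Now let $f$ be a vector of quadratic forms with $\Lambda(X_f)=0$. The coefficient of each $p_j^2$ is a multiple of $\mathbf 1$ and can be dropped. So (9) shows that $\mathfrak s_2$ contains every field with quadratic fitness and $\Lambda=0$.

By (5), the fitness of $[X_a,X_b]$ is
$$(p\cdot bp)\,ap-(p\cdot ap)\,bp+\text{quadratic terms}.$$
For a linear form $\ell=u\cdot p$, choose symmetric $a,b$ with $p\cdot ap=\ell p_i$ and $p\cdot bp=\ell p_j$. Then $ap=\frac12(p_iu+\ell e_i)$ and $bp=\frac12(p_ju+\ell e_j)$. The cubic terms become $\frac12\ell^2(p_je_i-p_ie_j)$, which is the fitness of $\frac12\ell^2\xi_{ij}$.

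Squares span the quadratic forms. By (6), every $X\in W_3^0$ therefore differs from an element of $\mathfrak s_2$ by a field with quadratic fitness. This difference has $\Lambda=0$, so it also lies in $\mathfrak s_2$. Thus $\mathfrak s_2=W_3^0$.

**Induction.** Assume (7), and put $k=2r-1\ge3$. The leading parts of $W_k^0$ fill $L_k$, since invasion rates can be removed by subtracting some $X_a\in W_2$.

Take brackets of $W_k^0$ with additive fields ($l=1$) or with general symmetric fields ($l=2$). They lie in $W^0_{k+l}$. Their leading parts include all $[hE,Y]$ with $Y\in L_k$ and $h$ a form of degree $l$. Since $k\ne l$, the second identity in (8) gives all multiples of $E$ by forms of degree $k+l$. The first identity then gives all $hY$, and these span $L_{k+l}$.

The space $\mathfrak s_2+\dots+\mathfrak s_{r+1}$ contains $W_k^0$. The case $l=1$ shows that it contains $W^0_{k+1}$, and the case $l=2$ then shows that it contains $W^0_{k+2}$. ∎

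### B. The classification

A *rapid family* is a family of environments $a_\omega(t)=A_\omega(\omega t)$, $\omega\to\infty$, of one of two types.

- **(P)** The functions $A_\omega(\tau)$ are $2\pi$-periodic, measurable and bounded uniformly in $\omega$.
- **(Q)** $A_\omega(\tau)=\mathcal A_\omega(\tau w)$, where the $\mathcal A_\omega$ are functions on a fixed torus, bounded uniformly in $\omega$ in each $C^k$ norm. The fixed vector $w$ is Diophantine: $|j\cdot w|\ge c|j|^{-\gamma}$ for some $c,\gamma>0$ and all integer vectors $j\neq0$.

Let $\Pi_\omega(t)$ be the map $p(0)\mapsto p(t)$ for (2).

**Theorem 1.** *Let $n\ge2$ and $m\ge1$.*

*(i) Suppose that, for a rapid family, $\Pi_\omega(\omega^mT)(p)$ converges uniformly in $0\le T\le1$ and $p\in\Delta$. Then the limit is $e^{TF}(p)$ for some $F\in W_{2m+1}$, and $\Lambda(F)=\lim\omega^m\Lambda(\bar a_\omega)$.*

*(ii) Conversely, let $F\in W_{2m+1}$, and let $b$ be any matrix with $\Lambda(b)=\Lambda(F)$. There is a family $A_\omega=\omega^{-m}b+\widetilde A_\omega$ of type (P), with $\widetilde A_\omega$ smooth, symmetric and of zero average, such that*
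$$P=\mathrm{id}+2\pi\omega^{-m-1}\left[F+O(1/\omega)\right]\tag{10}$$
*in every $C^k$ norm on $\Delta$. For this family the limit in (i) is $e^{TF}$.*

Thus the effective equations of order $m$ are exactly the zero-sum games of $2m+2$ players. For Fisher's equation they are exactly those among them that satisfy (4). The uniform convergence in (i) means that $\omega^m$ is no longer than the first time scale on which the population moves. Slow drift after a faster transient is not covered.

### C. Derivation of the effective equation

We prove (i) by averaging with Lie transforms; see Ref. [17] for the general structure of higher-order averaging. Put $\epsilon=1/\omega$ and $\tau=\omega t$.

Call a function of $\tau$ *admissible* if it is of the same type as $A_\omega$, with bounds uniform in $\omega$. Products of admissible functions are admissible. An admissible function with zero average has an admissible primitive. In case (Q) this follows from its Fourier series and the Diophantine condition.

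Equation (2) has the form
$$\frac{dp}{d\tau}=\sum_{r=1}^{m+1}\epsilon^rY_r(\tau)+O(\epsilon^{m+2}),\qquad Y_r(\tau)\in\mathfrak g_r\ \text{admissible},\tag{11}$$
with $Y_1=X_{A_\omega}$. Let $\chi(\tau)\in\mathfrak g_r$ be admissible. The substitution $p=e^{\epsilon^r\chi(\tau)}(z)$ preserves $\Delta$ and replaces the right-hand side $Y$ by
$$(e^{\epsilon^r\chi})^*Y-\epsilon^r\int_0^1(e^{u\epsilon^r\chi})^*\,\partial_\tau\chi\;du .$$
The pull-back has the Taylor expansion $(e^{u\chi})^*Y=Y+u[\chi,Y]+\frac{u^2}2[\chi,[\chi,Y]]+\cdots$. So the form (11) is preserved. The terms $Y_1,\dots,Y_{r-1}$ are unchanged, and $Y_r$ becomes $Y_r-\partial_\tau\chi$.

Choose $\partial_\tau\chi=Y_r-\overline{Y_r}$ successively for $r=1,\dots,m+1$. All coefficients become constant, and the first is $X_{\bar a_\omega}$. In the slow time $T=\epsilon^{m+1}\tau$ we obtain
$$p=z+O(\epsilon),\qquad \frac{dz}{dT}=F_\omega(z)+O(\epsilon),\qquad F_\omega\in\mathfrak g_1+\dots+\mathfrak g_{m+1}.\tag{12}$$
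By Lemma 1, $F_\omega$ lies in the finite-dimensional space $W_{2m+1}$. Since brackets have no invasion rates, $\Lambda(F_\omega)=\omega^m\Lambda(\bar a_\omega)$.

The fields $F_\omega$ stay bounded. Otherwise, along a subsequence, $\|F_\omega\|\to\infty$ and $F_\omega/\|F_\omega\|\to G\ne0$. For each $u\ge0$, the evolution up to $T=u/\|F_\omega\|$ would then tend to $e^{uG}$. These times tend to zero, so uniform convergence forces $e^{uG}=\mathrm{id}$ for all $u\ge0$. This is a contradiction.

If $F$ is any limit point of $F_\omega$, then (12) and Gronwall's inequality show that the limit of the evolution is $e^{TF}$. This determines $F$. Hence $F_\omega\to F$, which proves (i). ∎

### D. Construction of the environment

We prove (ii). By Lemma 1, $F-X_b$ is a finite sum of brackets $[X_{B_r},[\dots,X_{B_1}]\dots]$ with symmetric $B_j$ and $2\le r\le m+1$. For one such bracket define
$$\Psi_1=e^{t_1X_{B_1}},\qquad \Psi_j=\Psi_{j-1}^{-1}\circ e^{-t_jX_{B_j}}\circ\Psi_{j-1}\circ e^{t_jX_{B_j}}.$$
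The map $\Psi_r$ is smooth in $t_1,\dots,t_r$, and it is the identity if any $t_j$ vanishes. So $\Psi_r-\mathrm{id}$ is divisible by $t_1\cdots t_r$. Taking the mixed derivative at zero, by induction on $r$, gives the classical commutator formula (compare Ref. [18])
$$\Psi_r=\mathrm{id}+t_1\cdots t_r\Big([X_{B_r},[\dots,X_{B_1}]\dots]+O(\max_j|t_j|)\Big)$$
in every $C^k$ norm.

Take $t_1=\epsilon^{m+2-r}$ and $t_2=\dots=t_r=\epsilon$, and compose the maps belonging to all the brackets. The result is
$$\mathrm{id}+\epsilon^{m+1}(F-X_b)+O(\epsilon^{m+2}).$$
Multiplying each $t_1$ by $2\pi$ multiplies the middle term by $2\pi$.

This composition consists of a fixed number of symmetric seasons of size $O(\epsilon)$. They occur in pairs with opposite signs. Placing them in equal subintervals of the period $2\pi\epsilon$ defines a bounded, smooth, symmetric $\widetilde A_\omega$ with zero average.

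Within one period the evolution is $\mathrm{id}+O(\epsilon)$. By variation of constants, adding $\epsilon^mb$ to the pay-offs therefore adds $2\pi\epsilon^{m+1}X_b+O(\epsilon^{m+2})$ to the period map. This proves (10). The iterates of (10) form a consistent Euler scheme for $F$, which gives the last assertion. ∎

For $m=1$ one can use fixed harmonics instead. Take $A_\omega=b/\omega+\widetilde a(\tau)$ with $\widetilde a=\sum_k(U_k\cos k\tau+V_k\sin k\tau)$, a finite sum. Let $\hat a$ be the primitive of $\widetilde a$ with zero average. The first two substitutions of Section III C give
$$F=X_b+\tfrac12\overline{[X_{\hat a},X_{\widetilde a}]}=X_b+\sum_k\frac1{2k}[X_{U_k},X_{V_k}].\tag{13}$$
This is the effective equation of Refs. [4,5]. By Lemma 1, its non-linear terms range over all of $W_3^0$, even for symmetric $U_k$ and $V_k$.

## IV. What the time-average determines

In any periodic environment, the multipliers of $P$ at $e_j$ are $\exp[t_0\Lambda_{ij}(\bar a)]$, $i\ne j$. Ref. [4] noted the first-order form of this constraint. There is no other constraint.

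**Corollary 1.** *Let $b$ be any matrix, and let $F$ be a smooth replicator field with $\Lambda(F)=\Lambda(b)$. For every $k$ and $\delta>0$ there is a smooth periodic environment with average exactly $b$, with symmetric oscillating part, and with period $t_0$ and strength below $\delta$, such that*
$$\|(P-\mathrm{id})/t_0-F\|_{C^k}<\delta .$$

*Proof.* Approximate the fitness of $F$ by a polynomial in $C^k$. Restore the invasion rates by adding $X_c$ with a small matrix $c$. The resulting field lies in some $W_{2m+1}$. Take $A_\omega$ from Theorem 1(ii) and put $a(t)=\omega^mA_\omega(\omega^{m+1}t)$. This environment has average $b$, period $2\pi\omega^{-m-1}$ and strength $O(1/\omega)$. Its period map is (10). ∎

Here the amplitude is large compared with $b$, but small compared with the frequency. The long-time outcome can also be prescribed.

**Corollary 2.** *Fix $b$ and a compact set $K$ in the interior of $\Delta$. Let $q\in\Delta$ be either a point that is not a vertex, or a vertex $e_j$ with $\Lambda_{ij}(b)<0$ for all $i\ne j$. In some environment as in Corollary 1, all solutions with $p(0)\in K$ converge to a stable periodic solution that is as close to $q$ as desired and contains exactly the morphs present in $q$.*

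*Proof.* If $q$ is not a vertex, put $f_i=q_i-p_i$ when $q_i>0$, and $f_i=-1-p_i$ otherwise. Along $X_f$,
$$\frac d{dt}\sum_iq_i\ln p_i=\sum_i(q_i-p_i)^2+\sum_{i:\,q_i=0}p_i .$$
If $q=e_j$, take the constant fitness $f_i=\Lambda_{ij}(b)$. In both cases $q$ is a hyperbolic sink that attracts the interior. The forward orbits of $K$ stay away from the vertices other than $q$. Modify $f$ in small neighbourhoods of those vertices so that it equals $bp$ at them. The resulting field $F$ has $\Lambda(F)=\Lambda(b)$.

Apply Corollary 1 with $k=1$ and small $\delta$. In a norm adapted to $DF(q)$, the map $P$ is a contraction of a fixed small neighbourhood of $q$ in $\Delta$. Its iterates follow the flow of $F$ on bounded time intervals, so they carry $K$ into this neighbourhood. The fixed point lies in the face of $q$, because that face is invariant. Since the strength is small, the whole periodic solution stays near $q$. ∎

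On the other hand, if $\Lambda_{ij}(b)>0$ for some $i$, no interior solution tends to $e_j$ in any periodic environment with average $b$. Such a solution would satisfy $t^{-1}\ln(p_i/p_j)\to\Lambda_{ij}(b)>0$, which is impossible. So the average game can exclude the fixation of a morph. It can never guarantee, for all environments and all interior initial states, that three morphs persist.

## V. Two morphs

For $n=2$, condition (4) always holds. The effective equations of order $m$ are therefore exactly
$$\frac{dp_1}{dT}=p_1(1-p_1)\,g(p_1),\qquad \deg g\le2m,\tag{14}$$
for genetic selection and for general games alike. The average pay-offs fix only $g(0)$ and $g(1)$.

The polynomial $g$ changes sign at each asymptotically stable interior rest point, and at least once more between two such points. Hence there are at most $m$ of them. This number is attained when $g$ has $2m$ simple roots in $(0,1)$.

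The case $m=1$ is the two-morph equation of Ref. [4]. If the average game is a prisoner's dilemma and morph 1 defects, then $g(0)>0$ and $g(1)>0$. This is compatible with $2m$ roots. So at order $m$ an environment can support $m$ stable levels of partial cooperation, at any prescribed positions.

## VI. Three and more morphs

In this section $m=1$, so the statements concern the effective equation (13) of Ref. [4].

### A. Loss of an existing polymorphism

Take three alleles and $b=-I$. Every heterozygote is then fitter on average than every homozygote. Under $X_b$, the centre of $\Delta$ attracts the whole interior. Add a single harmonic,
$$\widetilde a(\tau)=\sqrt{2\kappa}\left[(e_1\mathbf 1^\top+\mathbf 1e_1^\top)\cos\tau+\sigma_{23}\sin\tau\right],\qquad\kappa>2 .$$
By (5) and (13), the effective fitness is
$$f=-(p_1,\ p_2+\kappa p_1p_3,\ p_3+\kappa p_1p_2),\qquad f_2-f_3=(\kappa p_1-1)(p_2-p_3).\tag{15}$$

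An interior rest point with $\kappa p_1=1$ would have $p_1=p_2+p_3$, which forces $\kappa=2$. So an interior rest point has $p_2=p_3$ and $2p_1=(1-p_1)(1+\kappa p_1)$. This equation has one root in $(0,1)$, and the root exceeds $1/2$. By (15), the only interior rest point is unstable.

The points $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$ are stable along their edges. The missing allele invades them at the rate $\frac12-\frac\kappa4<0$, so both are asymptotically stable.

Thus the environment replaces the stable three-allele state by stable two-allele states. The index argument of Ref. [4] for the survival of an interior polymorphism does not extend to this situation, because rest points on the edges can change their stability while the vertices keep theirs.

### B. Mean fitness and chaos

**Corollary 3.** *Let $n\ge3$ and let $q$ be an interior point.*

*(a) For every matrix $b$, some field (13) with symmetric oscillations has a rest point at $q$ with any prescribed Jacobian.*

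*(b) For every polynomial field $Y$ of degree at most two on $H\cong\mathbb R^{n-1}$, there are fields $F_\delta$ of the form (13), with all pay-offs symmetric, such that $\delta^{-1}F_\delta(q+\delta x)\to Y(x)$ as $\delta\to0$, in every $C^k$ norm on bounded sets.*

*Proof.* At interior points the vectors $\xi_{in}$, $i<n$, form a basis of $H$. So any Taylor polynomial of order two at $q$ is realized by a unique field $F=\sum_{i<n}h_i\xi_{in}\in W_3$ with $\deg h_i\le2$. It remains to adjust the invasion rates.

For each $j$, choose distinct indices $k,l\ne j$ and put
$$g_j=\Big(p_j-\frac{q_j}{q_k}p_k\Big)\Big(p_j-\frac{q_j}{q_l}p_l\Big).$$
Then $g_j(e_i)=\delta_{ij}$, and $g_j$ vanishes at $q$ together with its gradient. Adding a multiple of $g_j\xi_{ij}\in W_3$ changes the single invasion rate $\Lambda_{ij}$. It changes neither $F(q)$ nor $DF(q)$. This proves (a).

For (b), let $\Lambda'$ be the antisymmetric part of $\Lambda(F)$. Put $c=\Lambda'q$ and $Z=\Lambda'-c\mathbf 1^\top+\mathbf 1c^\top$. The matrix $Z$ is antisymmetric and $Zq=0$. Hence $(\sum_jg_j)X_Z$ lies in $W_3$, is $O(|p-q|^3)$, and has invasion rates $Z$. Subtracting it from $F$ enforces (4) and keeps the Taylor polynomial of order two.

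This construction is linear in the prescribed polynomial. Apply it to $z\mapsto\delta Y(z/\delta)$, whose coefficients are $O(1/\delta)$. The terms of degree three and four in $z$ then contribute $O(\delta)$ to $\delta^{-1}F_\delta(q+\delta x)$. ∎

Part (a) with $b=I$ makes the centre of $\Delta$ stable, although it is the global minimum of the averaged mean fitness $p\cdot bp$. The Lorenz system is quadratic, and for its classical parameters it has a strange attractor that persists under small perturbations [19]. By (b), the first-order effective equation for four alleles can have such an attractor.

## VII. Number of polymorphisms beyond the large-ω limit

Theorem 1 shows that interactions of many players are slow, but its constants depend on $m$. We now give a uniform statement.

Call an interior fixed point of $P$ a *$\theta$-stable polymorphism* if all eigenvalues of $DP$ there have modulus at most $1-1/\theta$. Thus $\theta$ bounds the relaxation time, measured in cycles. Let $\mathcal N(s,\theta)$ be the supremum of the number of such points over all periodic environments of strength at most $s$.

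**Theorem 2.** *For each $n\ge2$ there are $s_0,c,C>0$ such that, for $0<s\le s_0$ and $\theta\ge s^{-C}$,*
$$c\left[\frac{\ln\theta}{\ln(1/s)}\right]^{n-1}\le\mathcal N(s,\theta)\le C\left[\frac{\ln\theta}{\ln(1/s)}\right]^{n-1}.\tag{16}$$
*The lower bound is attained by smooth symmetric pay-offs with zero average.*

In the rest of the paper, $C$ denotes constants that depend only on $n$, and $s_0$ is decreased when necessary. We put $N=n-1$ and $\Gamma=\ln\theta/\ln(1/s)$, and use the coordinates $z=(p_1,\dots,p_N)$. Both bounds use an elementary lemma.

**Lemma 2.** *Let $0<\delta\le1$, $G(z_0)=0$ and $\|DG(z_0)^{-1}\|\le1/\delta$. Suppose that on the ball $|z-z_0|\le\delta/2$ we have $\|D^2G\|\le1$, and that $|G'-G|$ and $\|DG'-DG\|$ are at most $\delta^2/16$ for a second map $G'$. Then $G$ has no other zero in this ball, and $G'$ has a zero $z'$ with*
$$|z'-z_0|\le\delta/4,\qquad\|DG'(z')-DG(z_0)\|\le\delta/2 .$$

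*Proof.* The first claim follows from $|G(z)|\ge\delta|z-z_0|-\frac12|z-z_0|^2$. On the ball of radius $\delta/4$ we have $\|DG'-DG(z_0)\|\le\delta/2$. So the map $z\mapsto z-DG(z_0)^{-1}G'(z)$ has Lipschitz constant at most $1/2$ there. It moves the centre by at most $\delta/16$, and hence has a fixed point. ∎

The zero $z'$ is non-degenerate, and distinct zeros $z_0$ give distinct zeros $z'$.

### A. Upper bound

We combine polynomial approximation with Bézout's theorem, in the manner of Ref. [20]. For complex $z$, the right-hand side of (2) is bounded by $C|a(t)|(1+|z|)^3$. Put $R=c_1s^{-1/2}$ with $c_1$ small. A solution starting in $|z|\le R$ moves by at most $CsR^3<R$ during one period. So $G=P-\mathrm{id}$ is holomorphic on this polydisc, with $|G|\le R$.

In the same way, $|G|\le Cs$ for $|z|\le3$. Cauchy's estimates then give $\|DG\|\le1$ and $\|D^2G\|\le1$ for $|z|\le2$.

The homogeneous part of $G$ of degree $j$ is at most $R(|z|/R)^j$. Also $3/R\le s^{1/3}$. Hence the Taylor polynomial $G'$ of degree $d$ differs from $G$ by at most $Cs^{d/3}$ in the $C^1$ norm on $|z|\le2$.

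At a $\theta$-stable polymorphism, $|\det DG|\ge\theta^{-N}$. Therefore $\|DG^{-1}\|\le C\theta^N=:1/\delta$. Some $d\le C\Gamma$ makes the approximation error at most $\delta^2/16$. By Lemma 2, the $\theta$-stable polymorphisms give distinct non-degenerate zeros of $G'$. By Bézout's theorem there are at most $d^N$ of these. This proves the upper bound.

### B. Lower bound

The next lemma is a version of Theorem 1(ii) that is uniform in the degree. It is proved in the Appendix.

**Lemma 3.** *Let $0<s\le s_0(n)$ and $d\ge2$. Let $f=\sum c_{i\mu}\,p^\mu e_i$ have degree at most $d$, with $\sum|c_{i\mu}|\le1$, and let each monomial contain at least two different variables. There is a smooth symmetric periodic environment, with zero average and strength at most $s$, such that*
$$\|s^{-8d}(P-\mathrm{id})-X_f\|_{C^1(\Delta)}\le s^d.\tag{17}$$

Put $d=\lfloor\Gamma/9\rfloor$ and $k=d-2n+1$. For large enough $\Gamma$ we have $k\ge d/2\ge2$. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and define
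$$Y_i=C_0^{-d}(p_1\cdots p_n)^2\,\mathcal T_k(4np_i-3)\quad(i<n),\qquad Y_n=-\sum_{i<n}Y_i .$$
Then $Y=X_f$ with $f_i=Y_i/p_i$. The moduli of the coefficients of $\mathcal T_k(4nx-3)$ sum to at most $C^k$. So, for a large constant $C_0(n)$, the fitness $f$ satisfies the assumptions of Lemma 3, and $\|DY\|,\|D^2Y\|\le1$ on $\Delta$.

The polynomial $\mathcal T_k$ has $\lfloor k/2\rfloor$ zeros in $(-1,1)$ at which its derivative is at most $-k$. They give $\lfloor k/2\rfloor^N$ zeros of $Y$, all with $p_i\ge1/(2n)$ for every $i$. At these zeros $DY$ is diagonal, with entries in $[-1,-\delta]$, where $\delta=C^{-d}$. We take $C$ so large that the balls of radius $\delta/2$ around them lie in the interior of $\Delta$.

Put $\eta=s^{8d}$, and apply Lemma 2 to $G=Y$ and $G'=(P-\mathrm{id})/\eta$. This is allowed by (17), since $s^d\le\delta^2/16$. We obtain $\lfloor k/2\rfloor^N\ge c\,\Gamma^N$ interior fixed points of $P$. At each of them
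$$\|DP\|\le1-\eta\delta+\eta\delta/2\le1-s^{9d}\le1-1/\theta .$$
This completes the proof of Theorem 2. ∎

## VIII. Summary and open problems

The three- and four-player terms of Refs. [4,5] form the first level of a hierarchy in which each order in $1/\omega$ adds two players. At each level, every zero-sum game with the correct invasion rates occurs, and oscillations of genotype fitnesses suffice to produce it. Without information on the amplitude of the oscillations, time-averaged fitnesses predict invasion into monomorphic populations but not the composition of a polymorphism. The limit on this freedom is time: the relaxation time needed for many alternative polymorphisms grows according to (16).

The environments above are designed for their purpose. The theorems describe what is possible and do not say what is typical. Several questions remain.

– Which effective games arise at each order when the oscillations are themselves zero-sum, or are driven by only a few environmental factors?

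– Does the ratio $\mathcal N(s,\theta)/\Gamma^{n-1}$ converge as $s\to0$ and $\Gamma\to\infty$?

– Can the error in (10) be removed, so that $P$ is exactly a time shift along a multi-player game?

– What replaces $W_{2m+1}$ for several recombining loci?

## Appendix: Proof of Lemma 3

The environment has two parts. Additive selection carries the population along a short closed path. At selected points of the path, very weak non-additive seasons are inserted.

**Shifts.** For $|v|\le1/2$ define
$$S_v(p)_l=\frac{(1+v_l)\,p_l}{1+v\cdot p},\qquad S_v(p)=\sum_\nu v^\nu\phi_\nu(p),$$
where $\nu$ runs over multi-indices. For real $v$, $S_v$ is the map of the additive season with $u_l=\ln(1+v_l)$. It is a translation in the coordinates $y$. Therefore
$$S_v^{-1}\circ e^{X_B}\circ S_v=e^{X_g},\qquad g(p)=B\,S_v(p),\tag{A1}$$
and $\zeta_l(S_v(p))=(1+v_l)\,\partial_{v_l}S_v(p)$.

The map $v\mapsto S_v$ is holomorphic and bounded in $C^2(\Delta)$ for complex $|v|\le1/2$. So, for $|v|\le1/4$, the terms of its series with total degree at least $M$ sum to at most $C(2|v|)^M$ in that norm.

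**Expansion of the fitness.** By (9), for $j\ne k$ and any $i$ we have $p_jp_ke_i=\sum_lB_l\zeta_l(p)$, with symmetric $B_l$ and $|B_l|\le1$. Substituting $S_v(p)$ for $p$ gives
$$\frac{p_jp_k\,e_i}{(1+v\cdot p)^2}=\sum_l\frac{1+v_l}{(1+v_j)(1+v_k)}\,B_l\,\partial_{v_l}S_v(p).$$
Compare the coefficients of $v^\alpha$, where $\deg\alpha\le d-2$. On the left we get a non-zero integer multiple of $p^\alpha p_jp_ke_i$. On the right we get a combination of the $B_l\phi_\nu$ with $1\le\deg\nu\le d$, and the moduli of its coefficients sum to at most $Cd^3$. Hence
$$f=\sum_{1\le\deg\nu\le d}A_\nu\phi_\nu,\qquad A_\nu\text{ symmetric},\qquad\sum_\nu|A_\nu|\le Cd^3.\tag{A2}$$

**Interpolation points.** We need to recover the $\phi_\nu$ from values of $S_v$ along a path whose length does not grow with $d$. A regular grid would make the path too long, so we use a thin Cantor set. The same phenomenon, a curve of finite length on which polynomials cannot be too small, appears in pluripotential theory [21].

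Choose $M=2^L$ with $3d\le M<6d$. Put $\lambda=2^{-n-1}$ and
$$\mathcal C=\Big\{\sum_{l=1}^L\varepsilon_l\lambda^l:\ \varepsilon_l\in\{0,1\}\Big\}\subset[0,1].$$
For a given $x\in\mathcal C$, exactly $2^{L-l}$ points first differ from it in digit $l$. Their distance from $x$ is at least $\lambda^l/2$. Since $\sum_l l\,2^{-l}\le2$,
$$\prod_{x'\ne x}|x-x'|\ge\prod_{l=1}^L(\lambda^l/2)^{2^{L-l}}\ge(\lambda^2/2)^M .$$
Let $\gamma_x^j$ be the coefficient of degree $j$ in the Lagrange basis polynomial of the node $x$. The last bound gives $\sum_x|\gamma_x^j|\le C^M$. Exactness of interpolation gives $\sum_x\gamma_x^jx^i=\delta_{ij}$ for $0\le i,j<M$.

For $v=s^2(x_1,\dots,x_n)\in s^2\mathcal C^n$, put
$$\gamma_v^\nu=s^{-2\deg\nu}\prod_{l=1}^n\gamma_{x_l}^{\nu_l},\qquad B_v=\sum_\nu\gamma_v^\nu A_\nu .$$
Then $\sum_v\gamma_v^\nu v^\alpha=\delta_{\alpha\nu}$ whenever $\deg\alpha<M$. The case $\alpha=0$ gives $\sum_vB_v=0$. From (A2) and the bound on the tail of the series we obtain, for $s\le s_0$,
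$$\sum_v|B_v|\le C^ds^{-2d}\le s^{-3d},\qquad\Big\|\sum_vB_vS_v-f\Big\|_{C^1}\le C^ds^{-2d}(2s^2)^{3d}\le s^{3d}.\tag{A3}$$

**The environment.** The points of $\mathcal C^n$ are the leaves of a tree rooted at $0$, whose vertices at level $l$ are obtained by keeping the first $l$ digits. This level has $2^{nl}$ incoming edges, each of length at most $\lambda^l$. The total length is at most $\sum_l2^{-l}\le1$. Going around the tree and scaling by $s^2$ gives a closed path from $0$ that visits all of $s^2\mathcal C^n$ and has length at most $2s^2$.

Realize each step $v\to v'$ of this path by the additive season whose map is $S_{v'}\circ S_v^{-1}$. Its strength is at most $2|v'-v|$. At the first visit to each $v$, insert the season $\eta B_v$, where $\eta=s^{8d}$.

All seasons are symmetric. Their sum is zero, because the path is closed and $\sum_vB_v=0$. The strength is at most $4s^2+s^{5d}\le s$.

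By (A1), $P$ is the composition of the time-one flows of the fields with fitness $\eta B_vS_v$. Regard it as the flow $\Phi_t$ of a time-dependent field $Y_t$. By (A3),
$$\rho:=\int\|Y_t\|_{C^2}\,dt\le C\eta s^{-3d}\le1 .$$
Gronwall's inequality gives $\Phi_t-\mathrm{id}=O(\rho)$ in $C^1$. Therefore
$$P-\mathrm{id}-\int Y_t\,dt=\int(Y_t\circ\Phi_t-Y_t)\,dt=O(\rho^2)\quad\text{in }C^1 .$$
The field $\int Y_t\,dt$ has fitness $\eta\sum_vB_vS_v$. Using (A3) once more,
$$\|\eta^{-1}(P-\mathrm{id})-X_f\|_{C^1}\le Cs^{3d}+C\eta s^{-6d}\le s^d .$$
This is (17). ∎
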